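# The Price of Spherical-Homoscedasticity: Sharp Limits on Kernels that Fit Spherical Models to Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamsici and Martinez (2007) derived simple Bayes optimal classifiers for spherical-homoscedastic distributions, and proposed to treat other problems with a kernel that makes the classes follow such a model. We determine how much accuracy the best possible kernel loses in doing so when the labels are noisy. We take $C$ equally likely, atomless, perfectly separable classes, and redraw each label uniformly with probability $\eta$. Any measurable map into a finite-dimensional sphere is allowed, provided that the mapped classes follow the model exactly. For two classes we find the least attainable error. It is asymptotic to $2\sqrt{\varepsilon/(\pi\ln(1/\varepsilon))}$ as the Bayes error $\varepsilon$ tends to zero. We then let $C\to\infty$ while $\eta\to0$ more slowly than every power of $C$, so that the Bayes accuracy tends to one. The best accuracy is $C^{-1+o(1)}$ for spherical-homoscedastic von Mises-Fisher classes, and $C^{-1/e+o(1)}$ for Bingham classes related by planar rotations of their eigenvectors. For arbitrary Bingham classes it is $C^{-1+e^{-1/e}+o(1)}$, and rotated copies of one distribution attain this rate. The exponents are unchanged if the densities need only match the model within a factor $C^{o(1)}$.

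**Keywords:** Directional Data, Spherical-Homoscedastic Distributions, Bingham Distribution, Kernel Methods, Label Noise, Lower Bounds.

## 1. Introduction

Normalized kernels place their feature vectors on a sphere, where the standard class models are the von Mises-Fisher (vMF) and Bingham distributions. Hamsici and Martinez (2007) call two such distributions spherical-homoscedastic when they have the same variances and a Bayes boundary made of hyperplanes. They prove this property for vMFs of equal concentration, and for Binghams that differ by a rotation in the plane of two eigenvectors. In both cases a Gaussian fit recovers the Bayes rule.

Their Section 5 carries these results to general problems. One looks for a kernel under which the classes follow one of the two models, and then applies the corresponding optimal rule. For Bingham classes they also admit arbitrary rotations, because a kernel meeting the stricter condition seems hard to find. The resulting rule is optimal for the mapped data, but the map may already have discarded information. We therefore ask: *how accurate can a classifier remain after a kernel has forced the classes into the model?*

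We answer this question for separable classes whose labels are redrawn at a small rate $\eta$. The kernel may be designed with full knowledge of the distributions, and its feature sphere may have any finite dimension. With two classes, an exact spherical-homoscedastic fit raises the error from $\varepsilon$ to roughly $\sqrt\varepsilon$. A Bayes error of 1%, for instance, becomes 5.3% at best. With many classes the loss is far larger. For $C\to\infty$, $\eta\to0$ and $\ln(1/\eta)=o(\ln C)$, we obtain the following rates.

| Requirement on the mapped classes | Best accuracy |
|---|---|
| None | $1-o(1)$ |
| Arbitrary Binghams, or rotated copies of one Bingham | $C^{-(1-e^{-1/e})+o(1)}$, exponent $0.3077\ldots$ |
| Spherical-homoscedastic Binghams (planar rotations) | $C^{-1/e+o(1)}$, exponent $0.3678\ldots$ |
| Spherical-homoscedastic vMFs | $C^{-1+o(1)}$ |

Thus admitting arbitrary rotations strictly improves the exponent, and no further relaxation within the Bingham family improves it again. The impossibility bounds also hold for fixed $\eta$ and for classes that are not separable.

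The closest earlier work concerns how to select a kernel. You et al. (2011) tune it to bring the classes close to homoscedastic, and Kim et al. (2006) optimize Fisher's criterion over a convex set of kernels. We know of no earlier sharp bound, over all kernels, on the cost of fitting these spherical models. Our bounds concern the fit that justifies the spherical-homoscedastic rules. The rules may still work well on features that violate the model. Indeed, van Rooyen et al. (2015) show that the related two-class kernel mean classifier is unaffected by symmetric label noise.

Section 2 identifies the distributions that a kernel can produce. Section 3 treats the spherical-homoscedastic models, and Section 4 treats general Bingham classes. Section 5 discusses approximate fits, and Section 6 concludes. Appendix A lists the notation.

## 2. Feature Maps and Label Noise

### 2.1 Models

Let $P_1^\circ,\dots,P_C^\circ$ be equally likely classes on a standard Borel space. We call them *separable* if they are atomless and mutually singular. A bar denotes the average over the $C$ classes. Each label is replaced, with probability $\eta\in(0,1)$, by a uniformly random one. The observed classes are still equally likely, and their distributions are
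$$P_a=(1-\eta)P_a^\circ+\eta\bar P^\circ .$$
For separable classes the Bayes accuracy is $1-\eta+\eta/C$.

A *feature map* is a measurable map $\phi$ into $S^{p-1}$, for some finite $p\ge2$. Its kernel is $\phi(\cdot)^T\phi(\cdot)$. Suppose that the image of $P_a$ has density $f_a$ with respect to the uniform probability measure $\sigma$. The best classifier based on $\phi$ then has accuracy $G/C$, where
$$G=\int\max_af_a\,d\sigma .$$
We call $G$ the *gain* over guessing. Its logarithm is the maximal leakage of Issa et al. (2020).

A vMF density is proportional to $e^{\kappa\mu^Tx}$ with $\|\mu\|=1$. A Bingham density is proportional to $e^{x^TAx}$ with $A$ symmetric. The case $A=\kappa vv^T$ with $\|v\|=1$ is the Watson density.

**Definition 1** *We consider four sets of $C$-tuples of distributions, in each of which classes may coincide.*

- *$\mathcal M_{SH}$: vMFs with a common $\kappa$.*
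- *$\mathcal B_{SH}$: Binghams, any two of which differ by a rotation in a plane spanned by two eigenvectors of their parameter matrices.*
- *$\mathcal B_{rot}$: rotated copies of one Bingham.*
- *$\mathcal B$: arbitrary Binghams.*

*For such a set $\mathcal F$, let $\operatorname{acc}(\mathcal F)$ be the supremum of $G/C$ over all feature maps, in all dimensions, that send $(P_1,\dots,P_C)$ into $\mathcal F$.*

The first two sets are those of Theorems 3 and 7 of Hamsici and Martinez (2007), and the third is the relaxation in their Section 5. We have $\mathcal B_{SH}\subset\mathcal B_{rot}\subset\mathcal B$.

### 2.2 The Distributions that a Kernel Can Produce

**Lemma 2** *If a feature map produces continuous densities $f_1,\dots,f_C$, then*
$$f_a(x)\ge\eta\bar f(x)\qquad\text{for all }a\text{ and }x.\tag{1}$$
*For separable classes, every tuple of densities satisfying (1) is produced by some feature map.*

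**Proof** We have $P_a\ge\eta\bar P$, and this inequality passes to the images. Conversely, under (1) each $f_a^\circ=(f_a-\eta\bar f)/(1-\eta)$ is a probability density. An atomless law can be mapped measurably onto any law on the sphere. The $P_a^\circ$ are carried by disjoint sets, so a single map sends every $P_a^\circ$ to $f_a^\circ$. It sends $P_a$ to $(1-\eta)f_a^\circ+\eta\bar f=f_a$. ■

Our task is therefore to maximize $G$ subject to (1).

### 2.3 Bingham Classes Under Noise

Throughout, put
$$L=\ln(1/\eta),\qquad\Lambda=\ln C+2L.$$
Write Bingham densities as $f_a(x)=e^{x^TA_ax}$, absorbing the normalizing constant into $A_a$. Let $\nu$ be the Bingham law with parameter $\bar A$, and define
$$H_a=A_a-\bar A+LI,\qquad h_a(x)=x^TH_ax .$$

**Lemma 3** *Under (1) we have $0\preceq H_a\preceq\Lambda I$, and*
$$\sum_ae^{h_a(x)}\le e^\Lambda\ \text{ on }S^{p-1},\qquad\int e^{h_a}d\nu\le e^{2L},\qquad G\le\int\max_ae^{h_a}d\nu .\tag{2}$$

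**Proof** The geometric mean $b(x)=e^{x^T\bar Ax}$ of the densities satisfies $\eta\bar f\le b\le\bar f$. Hence $\eta\le\int b\,d\sigma\le1$. Since $f_a=\eta be^{h_a}$ and $f_a\ge\eta b$, we get $h_a\ge0$. Summing the same identity over $a$, integrating it, and integrating its maximum give the three parts of (2). The first part gives $H_a\preceq\Lambda I$. ■

## 3. Spherical-Homoscedastic Feature Distributions

### 3.1 Two Classes

For two classes the optimum has a closed form. With $I_0$ the modified Bessel function, let
$$\Psi(k)=\frac1{\pi I_0(k)}\int_0^{\pi/2}e^{-k\cos\psi}\,d\psi .$$

**Theorem 4** *Let $C=2$, $\varepsilon=\eta/2$ and $k_\varepsilon=\frac12\ln\frac{1-\varepsilon}\varepsilon$. Every feature map into $\mathcal M_{SH}$ or $\mathcal B_{SH}$ leaves an error of at least $\Psi(k_\varepsilon)$. For separable classes, whose Bayes error is $\varepsilon$, both models attain this value with $p=2$. As $\varepsilon\to0$,*
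$$\Psi(k_\varepsilon)\sim2\sqrt{\frac{\varepsilon}{\pi\ln(1/\varepsilon)}} .$$

**Proof** Condition (1) reads $|\ln(f_1/f_2)|\le2k_\varepsilon$. The two classes differ by a rotation in a plane $E$. For vMFs this plane contains both means, and for Binghams it is invariant under both parameter matrices.

The projection of $x$ on $E^\perp$ has the same law in both classes. Conditioning on it leaves two von Mises laws of equal concentration on a circle, where the angle is doubled in the Bingham case. For a suitable origin of the angle, their densities are a common multiple of $\exp(s\sin\psi\pm k\cos\psi)$, with $0\le k\le k_\varepsilon$. Writing $\langle\cdot\rangle$ for the average over $\psi$, the conditional error is
$$\frac{\langle\cosh(s\sin\psi)\,e^{-k|\cos\psi|}\rangle}{2\langle\cosh(s\sin\psi)\cosh(k\cos\psi)\rangle}\ \ge\ \frac{\langle e^{-k|\cos\psi|}\rangle}{2\langle\cosh(k\cos\psi)\rangle}=\Psi(k)\ge\Psi(k_\varepsilon).$$
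The first step is Chebyshev's association inequality: as $|\cos\psi|$ grows, $\cosh(s\sin\psi)$ and $e^{-k|\cos\psi|}$ decrease, while $\cosh(k\cos\psi)$ increases.

Equality holds on $S^1$ for densities proportional to $e^{\pm k_\varepsilon\cos\psi}$, and for densities proportional to $e^{\pm k_\varepsilon\cos2\psi}$. Lemma 2 supplies the feature maps. Finally, Laplace's method gives $\Psi(k)\sim\sqrt{2/(\pi k)}\,e^{-k}$. ■

### 3.2 Many von Mises-Fisher Classes

At a fixed noise rate, the vMF model beats guessing by at most a constant factor.

**Theorem 5** *Every feature map into $\mathcal M_{SH}$ has accuracy at most $1/(\eta C)$.*

**Proof** Let $b\le\bar f$ be the geometric mean of the densities. By (1), the ratio $f_a(x)/b(x)=e^{\kappa(\mu_a-\bar\mu)^Tx}$ is at least $\eta$. Replacing $x$ by $-x$ shows that it is at most $1/\eta$. Hence $G\le\eta^{-1}\int b\,d\sigma\le1/\eta$. ■

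### 3.3 Many Bingham Classes

We first show that the members of $\mathcal B_{SH}$ reduce to Watson distributions.

**Lemma 6** *For a tuple in $\mathcal B_{SH}$ there are a subspace $V$ of dimension at least two, unit vectors $v_a\in V$ and a real $\kappa$ such that $A_a=A_0+\kappa v_av_a^T$, where $A_0$ acts on $V$ as a scalar, unless all classes coincide.*

**Proof** If $A_a\ne A_1$, the difference is traceless and supported on the plane of rotation $E_a$. It therefore has rank two and range $E_a$. If only one plane occurs, take it as $V$.

Suppose that $E_a\ne E_b$. These planes meet in a line, since otherwise $A_a-A_b$ would have rank four. The line is spanned by a unit eigenvector $u$ of $A_1$, with eigenvalue $\lambda$. Complete $u$ to orthonormal bases of $E_a$ and $E_b$ by eigenvectors $u_a,u_b$, with eigenvalues $\lambda_a,\lambda_b\ne\lambda$. Then
$$A_a-A_1=(\lambda-\lambda_a)(v_av_a^T-uu^T),\qquad v_a=u\cos\vartheta_a+u_a\sin\vartheta_a,\qquad\sin\vartheta_a\neq0,$$
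and likewise for $b$. If $\lambda_a\ne\lambda_b$, then $u,u_a,u_b$ are orthonormal, and the determinant of $A_a-A_b$ on their span is
$$(\lambda-\lambda_a)(\lambda-\lambda_b)(\lambda_b-\lambda_a)\sin^2\vartheta_a\sin^2\vartheta_b\ne0 .$$
This contradicts $\operatorname{rank}(A_a-A_b)\le2$. So $\lambda_a=\lambda_b$, and $E_a\cap E_b$ is the eigenline of the only simple eigenvalue of $A_1$ on $E_a+E_b$.

A further plane $E_c$ not containing $u$ would meet $E_a$ and $E_b$ in different lines. Then $E_a+E_c=E_a+E_b$, and $E_a\cap E_c$ would be that same eigenline, a contradiction. Thus all the planes contain $u$, and all the $\lambda_a$ agree. Take $V$ to be their span and $\kappa=\lambda-\lambda_a$, with $v_a=u$ whenever $A_a=A_1$. ■

We will use two standard consequences of Stirling's formula and Laplace's method. Let $Y$ have the $\operatorname{Beta}(r/2,q/2)$ law, where $\kappa\to\infty$, $1\le r=o(\kappa)$ and $q/(2\kappa)\to n\in(0,1]$. For fixed $t\in(0,1)$,
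$$\ln\Pr(Y\ge t)=n\kappa\ln(1-t)+o(\kappa),\qquad\ln\mathbb Ee^{\kappa Y}=\kappa(1-n+n\ln n)+o(\kappa).\tag{3}$$
The second formula applies to the Watson constant $Z_q(\kappa)=\int_{S^{q-1}}e^{\kappa x_1^2}d\sigma$, which decreases in $q$ when $\kappa>0$.

Both of our constructions use random spherical codes, in the tradition of Shannon (1959).

**Lemma 7** *Let $\kappa\to\infty$, $q/(2\kappa)\to n\in(0,1]$ and $(\ln m)/\kappa\to\omega>0$. Fix $0<t<1-e^{-\omega/n}$. For large $\kappa$ there are $v_1,\dots,v_m\in S^{q-1}$ such that*
$$\sum_{a\le m}e^{\kappa(v_a^Tx)^2}\le13\,mZ_q(\kappa)+\kappa^2e^\kappa\qquad\text{whenever }\|x\|\le1,$$
*and such that $\max_a(v_a^Tx)^2\ge t$ on at least half of the sphere.*

**Proof** Draw the $v_a$ independently and uniformly. By (3), the expected measure of the set where $\max_a(v_a^Tx)^2<t$ tends to zero.

For a fixed unit vector $x$, the variables $Y_a=e^{\kappa(v_a^Tx)^2-\kappa}$ lie in $[0,1]$, so $\mathbb Ee^{Y_a}\le e^{(e-1)\mathbb EY_a}$. Their sum therefore exceeds $(e-1)mZ_q(\kappa)e^{-\kappa}+\kappa^2/e^2$ with probability at most $e^{-\kappa^2/e^2}$. Take a union bound over a $1/\kappa$-net with at most $(3\kappa)^q$ points. Moving to the nearest net point changes each term by a factor of at most $e^2$, and $e^2(e-1)<13$. Shortening $x$ only decreases the sum. ■

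**Theorem 8** *Let $C\to\infty$ with $L=o(\ln C)$. Every feature map into $\mathcal B_{SH}$ has accuracy at most $C^{-1/e+o(1)}$. If also $\eta\to0$ and the classes are separable, then $\operatorname{acc}(\mathcal B_{SH})=C^{-1/e+o(1)}$.*

**Proof** Apply Lemma 6 and condition on the projection on $V^\perp$, whose law is common to all classes. After rescaling, the conditional laws are Watson with a common concentration, and they satisfy (1). The gain is the average of the conditional gains. It therefore suffices to bound $G$ for $f_a=e^{\kappa(v_a^Tx)^2}/Z_q(\kappa)$, uniformly in $q$, $\kappa$ and the $v_a$.

Put $B=\frac\kappa C\sum_bv_bv_b^T$ and $\beta=\|B\|$, so that
$$H_a=\kappa v_av_a^T-B+LI\succeq0 .$$

*Case $\kappa\le0$.* The matrix $H_a-LI$ is traceless. It has at most one negative eigenvalue, and that eigenvalue is at least $-L$. Hence $\|H_a\|\le2L$, and (2) gives $G\le e^{2L}$.

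*Case $\kappa>0$ and $\beta>2L$.* Let $u$ be a top unit eigenvector of $B$, and let $\vartheta_a$ be its angle with $v_a$. Testing $\beta uu^T\preceq\kappa v_av_a^T+LI$ on $v_a^\perp$ gives $\beta\sin^2\vartheta_a\le L$. Thus $\beta=\frac\kappa C\sum_b\cos^2\vartheta_b\ge\kappa/2$. It follows that $\kappa\sin^2\vartheta_a\le2L$ for all $a$, and so $\kappa-\beta\le2L$. The diagonal blocks of $H_a$ on $u$ and on $u^\perp$ then have norm at most $3L$. Since $H_a\succeq0$, we get $\|H_a\|\le6L$ and $G\le e^{6L}$.

*Case $\kappa>0$ and $\beta\le2L$.* Now $\kappa(v_a^Tx)^2\le h_a(x)+L$. Evaluating the first part of (2) at $v_a$ gives $\kappa\le\Lambda+L$, and integrating it gives $1\le Z_q(\kappa)\le e^{3L}$. Pass to a subsequence on which $\kappa/\ln C$ converges. If the limit is zero, then $G\le e^\kappa=C^{o(1)}$. Otherwise $\ln Z_q(\kappa)=o(\kappa)$, so (3) forces $\liminf q/(2\kappa)\ge1$. A second use of (3) yields $\ln Z_q(e\kappa)\le(e-2)\kappa+o(\kappa)$. By Jensen's inequality,
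$$G\le\big(C\,Z_q(e\kappa)\big)^{1/e}\le C^{1-1/e+o(1)} .$$

For the construction, define $\kappa$ by $\kappa^2e^\kappa=C$, and take $q=\lceil2\kappa/(1-\eta)\rceil$ and $m=C$ in Lemma 7. The even moments of $x_1$ are at most those of $N(0,1/q)$, so $Z_q(\kappa)\le(1-2\kappa/q)^{-1/2}\le\eta^{-1/2}$. The Watson densities with axes $v_a$ belong to $\mathcal B_{SH}$. They satisfy (1) for small $\eta$, because $\bar f/f_a\le13\eta^{-1/2}+1$. Their gain is at least $\frac12\eta^{1/2}e^{\kappa t}$, where $t<1-1/e$ is arbitrary. Since $\kappa\sim\ln C$, Lemma 2 completes the proof. ■

The Bayes rule in this construction is $\arg\max_a|v_a^Tx|$, which is the Bingham classifier of Hamsici and Martinez (2007).

## 4. Spherical-Heteroscedastic Bingham Distributions

The following constants are used throughout this section:
$$\gamma=1/e=0.36787\ldots,\qquad\xi=e^{-1/e}=0.69220\ldots$$

### 4.1 Rotated Copies of One Distribution

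General rotations allow a better strategy, in which most classes are merged so that the others can be sharply concentrated.

**Theorem 9** *For separable classes with $C\to\infty$ and $\eta\to0$, we have $\operatorname{acc}(\mathcal B_{rot})\ge C^{\xi-1-o(1)}$.*

**Proof** Define $\kappa$ by $\kappa^2e^\kappa=C$, and put
$$q=\lceil2\xi\kappa\rceil,\qquad m=\lfloor e^\kappa/Z_q(\kappa)\rfloor,\qquad r=\Big\lceil\frac\kappa{L-\ln3}\Big\rceil,\qquad s=\frac\kappa r.$$
Then $r=o(\kappa)$, and (3) gives $(\ln m)/\kappa\to\xi(1+\gamma)$. Lemma 7 applies with any $0<t<1-\gamma\xi$, and the sum appearing there is at most $2C$.

Write $x=(y,z)\in\mathbb R^r\times\mathbb R^q$. Give every class $a>m$ the density $f_0$, and every class $a\le m$ the density $f_a$, where
$$f_0=\frac1Z\exp\Big(\sum_{j=1}^rjs\,y_j^2\Big),\qquad f_a=\frac1Z\exp\Big(\sum_{j=1}^r(j-1)s\,y_j^2+\kappa(v_a^Tz)^2\Big).$$
Each parameter matrix has eigenvalues $s,2s,\dots,rs$, together with $q$ zeros. The classes are thus rotated copies of one another, and they do share the constant $Z$. Moreover $\bar f\le3f_0$ and $f_a\ge e^{-s}f_0\ge3\eta f_0$, so (1) holds.

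By (3), $\ln Z\le\ln\int e^{\kappa\|y\|^2}d\sigma=\kappa(1-\xi-\gamma\xi)+o(\kappa)$. Under $\sigma$ the direction of $z$ is uniform, and $\|z\|\to1$ in probability. Hence
$$\ln G\ge\kappa t-\kappa(1-\xi-\gamma\xi)-o(\kappa).$$
Letting $t$ approach $1-\gamma\xi$ gives $\ln G\ge(\xi-o(1))\ln C$. Now apply Lemma 2. ■

The rest of this section proves that no Bingham tuple has a better exponent. Since $p$ is unrestricted, every error term must be independent of it.

### 4.2 Comparison with Gaussian Distributions

Let $\mathcal P$ be the set of positive definite $p\times p$ matrices of trace one. For $\Gamma\in\mathcal P$, let $\nu_\Gamma$ be the law of $g\sim N(0,\Gamma)$ conditioned on $\|g\|=1$. Its density is
$$\frac{c_p}{d(\Gamma)}(\det\Gamma)^{-1/2}e^{-x^T\Gamma^{-1}x/2},\tag{4}$$
where $d(\Gamma)$ is the density of $\|g\|^2$ at $1$ and $c_p$ depends only on $p$. Every Bingham law has this form, as one sees by adding a suitable multiple of $I$ to its parameter.

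This representation underlies the saddlepoint method of Kume and Wood (2005). Power (2026) bounds $d(\Gamma)$ below by an absolute constant. Wu et al. (2026) study the normalizing constant through contour integrals and relate the Bingham entropy to a log-determinant. We need the following two-sided estimate, in which $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 10** *For every $\Gamma\in\mathcal P$, we have $1/500\le\|\Gamma\|_F\,d(\Gamma)\le2$.*

**Proof** Let $\lambda_j$ be the eigenvalues of $\Gamma$. Laplace inversion gives
$$d(\Gamma)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\prod_je^{\lambda_jz}(1+2\lambda_jz)^{-1/2}\,dz .$$
By Jordan's lemma we may move the contour to the rays $z=re^{\pm2\pi i/3}$. With $u=2\lambda_jr$, the $j$th factor there has modulus $\exp(-\frac14[u+\ln(1-u+u^2)])$. The bracket has derivative $(u+u^2)/(1-u+u^2)\ge\min(u,1)$, so it is at least $\frac12\min(u^2,u)$. The product is therefore at most $\exp(-\frac18\min(s^2,s))$, where $s=2r\|\Gamma\|_F$. Integrating gives $\|\Gamma\|_Fd(\Gamma)\le9/(2\pi)<2$.

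The variable $Y=(\|g\|^2-1)/(\sqrt2\|\Gamma\|_F)$ has mean zero, variance one and fourth moment at most $15$. Hölder's inequality gives $\mathbb EY_+=\mathbb EY_-\ge1/(2\sqrt{15})$. A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). So on one side of the origin, the density of $Y$ is at most its value $y_0$ at the origin. Splitting that side at distance $7$ gives
$$\frac1{2\sqrt{15}}\le\frac{49}2y_0+\frac{15}{7^3}.$$
Thus $\|\Gamma\|_Fd(\Gamma)=y_0/\sqrt2>1/500$. ■

For positive definite $\Sigma$, let $w_j$ be the eigenvalues of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$. The Kullback-Leibler (KL) divergence of $N(0,\Sigma)$ from $N(0,\Gamma)$ is
$$\Delta_\Gamma(\Sigma)=\tfrac12\sum_j\chi(w_j),\qquad\chi(w)=w-1-\ln w .$$
It is nonnegative and convex in $\Sigma$. From $\chi'(w)=(w-1)/w$ we obtain
$$\chi(w)\ge\frac{(w-2)_+}2,\qquad\chi(w)\ge\frac{(w-1)^2}{2\max(w,1)},\qquad\chi(w)\le(w-1)^2\ \text{ for }w\ge\tfrac12.\tag{5}$$

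**Lemma 11** *Let $\Gamma\in\mathcal P$.*

*(a) If $0\preceq H\preceq\Lambda I$ and $\Sigma\in\mathcal P$, then*
$$\operatorname{tr}(H\Sigma)\le\Delta_\Gamma(\Sigma)+\ln\int e^{x^THx}d\nu_\Gamma+\ln\big(1000(2+4\Lambda)\big).$$

*(b) If a law $\rho$ on the sphere has second moment matrix $\Sigma$, and $0<\delta<1$, then*
$$\Delta_\Gamma\big((1-\delta)\Sigma+\delta\Gamma\big)\le\operatorname{KL}(\rho\,\|\,\nu_\Gamma)+\ln(1000/\delta).$$

**Proof** (a) The law proportional to $e^{x^THx}\nu_\Gamma$ equals $\nu_\Xi$ for some $\Xi\in\mathcal P$. Comparing the densities (4) gives, for every $\Sigma\in\mathcal P$,
$$\operatorname{tr}(H\Sigma)-\ln\int e^{x^THx}d\nu_\Gamma=\Delta_\Gamma(\Sigma)-\Delta_\Xi(\Sigma)+\ln\frac{d(\Gamma)}{d(\Xi)} .$$
Subtracting the case $\Sigma=\Gamma$ from the case $\Sigma=\Xi$ shows that $\Delta_\Gamma(\Xi)\le\operatorname{tr}(H\Xi)\le\Lambda$. By (5), $\Xi\preceq(2+4\Lambda)\Gamma$. Lemma 10 then gives $d(\Gamma)/d(\Xi)\le1000(2+4\Lambda)$, and the claim follows from $\Delta_\Xi\ge0$.

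(b) Put $\Xi=(1-\delta)\Sigma+\delta\Gamma$ and $w_j'=(1-\delta)w_j+\delta$. Since $\operatorname{KL}(\rho\|\nu_\Xi)\ge0$,
$$\operatorname{KL}(\rho\|\nu_\Gamma)\ge\int\ln\frac{d\nu_\Xi}{d\nu_\Gamma}\,d\rho=\frac12\sum_j\Big(w_j-\frac{w_j}{w_j'}-\ln w_j'\Big)+\ln\frac{d(\Gamma)}{d(\Xi)} .$$
Each summand exceeds $\chi(w_j')$ by $\delta(1-\delta)(w_j-1)^2/w_j'\ge0$. Also $\Xi\succeq\delta\Gamma$, so Lemma 10 gives $d(\Gamma)/d(\Xi)\ge\delta/1000$. ■

### 4.3 A Packing Inequality and a Scalar Inequality

The next lemma limits how many of the $H_a$ can be large on a common set of directions.

**Lemma 12** *Under (1), every symmetric $N$ with $0\preceq N\prec I$ satisfies*
$$\sum_a\exp\|H_a^{1/2}NH_a^{1/2}\|\le e^\Lambda\det(I-N)^{-1/2}.$$

**Proof** Let $u_a$ be a top unit eigenvector of $H_a^{1/2}NH_a^{1/2}$, and put $z_a=H_a^{1/2}u_a$. Then $z_a^TNz_a$ is the norm in question, and $(z_a^Tx)^2\le h_a(x)$. For $y=rx$ with $\|x\|=1$, we have $2z_a^Ty\le r^2+h_a(x)$. Thus (2) gives $\sum_ae^{2z_a^Ty}\le e^{\Lambda+\|y\|^2}$ for all $y\in\mathbb R^p$. Average this over a centered Gaussian $y$ with covariance $N/2$. ■

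The main proof will reduce everything to an inequality in one variable. Its constants are chosen to give equality for the construction of Theorem 9:
$$\zeta=\xi-\gamma=0.32432\ldots,\qquad t_*=1-\gamma\xi=0.74535\ldots,\qquad\theta_*=\frac{1-\xi}{t_*}=0.41295\ldots$$
Let $\theta(t)=1/3$ for $t<2/5$, and $\theta(t)=\theta_*$ for $t\ge2/5$. Define
$$\alpha(t)=\frac{\theta(t)^2t}{\theta_*},\qquad\tau(t)=\frac1\gamma\left(\frac{(1-\theta(t))^2t}{1-\theta_*}-\zeta\right)_+ .$$
On $[0,1]$ we have $\alpha(t)\le\theta_*t$ and $\tau(t)<0.72$.

**Lemma 13** *For $0\le t<1$,*
$$F(t):=\gamma\ln(1-t)-\ln(1-\alpha(t))-\gamma\ln(1-\tau(t))\le0 .$$

**Proof** For $t<2/5$ we have $\tau(t)=0$, because $\frac49\cdot\frac25/(1-\theta_*)<0.31<\zeta$. Also $\alpha(t)\le\gamma t$, so the claim follows from $(1-t)^\gamma\le1-\gamma t$.

Let $t_1=\zeta/(1-\theta_*)=0.552\ldots$. On $[2/5,t_1]$ we again have $\tau=0$. The function $1-\theta_*t-(1-t)^\gamma$ is convex, vanishes at $0$, and exceeds $0.006$ at $2/5$. It is therefore positive on this interval.

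On $[t_1,1)$ both $\alpha$ and $\tau$ are affine, and
$$(1-t)F'(t)=\theta_*\frac{1-t}{1-\alpha(t)}+(1-\theta_*)\frac{1-t}{1-\tau(t)}-\gamma .$$
The right side decreases, since $\alpha(1)<1$ and $\tau(1)<1$. At $t_*$ we have $\alpha=\tau=1-\xi$, which gives $F'(t_*)=0$ and $F(t_*)=\gamma\ln\gamma-\ln\xi=0$. So the maximum of $F$ on this interval is zero. ■

### 4.4 Arbitrary Bingham Classes

**Theorem 14** *Let $\ell=2L+\ln(1000(2+4\Lambda))$. There is an absolute constant $c$ such that, in every dimension, any $C$ Bingham densities satisfying (1) have*
$$\ln G\le\xi\Lambda+c\,\Lambda^{2/3}\ell^{1/3}.$$

**Proof** Put $M=(\Lambda/\ell)^{1/3}$ and $\mathcal E=\Lambda/M=M^2\ell$. We must show that $\ln G\le\xi\Lambda+O(\mathcal E)$, with an absolute implied constant. Since $\ln G\le\Lambda$, we may assume $M\ge2$, that is, $\ell\le\Lambda/8$. Write $\nu=\nu_\Gamma$ and $\Delta=\Delta_\Gamma$. Lemmas 3 and 11(a) give
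$$\operatorname{tr}(H_a\Sigma)\le\Delta(\Sigma)+\ell\qquad\text{for all }\Sigma\in\mathcal P.\tag{6}$$

*Step 1: from the gain to second moments.* Partition the sphere into cells $S_a$ on which $h_a$ is maximal. Put $g_a=\int_{S_a}e^{h_a}d\nu$, and label the classes so that $g_1\ge g_2\ge\cdots$. Let $m$ maximize $mg_m$. Then $g_a\le mg_m/a$, so
$$\max(G,1)\le\sum_ag_a\le(1+\ln C)\,mg_m .$$
In the rest of the proof, $\mathbb E$ denotes the average over $a\le m$.

Let $\rho_a$ have density $e^{h_a}\mathbf 1_{S_a}/g_a$ with respect to $\nu$, and let $\Sigma_a$ be its second moment matrix. Define
$$J=\mathbb E\operatorname{KL}(\rho_a\|\nu)=\mathbb E\operatorname{tr}(H_a\Sigma_a)-\mathbb E\ln g_a .$$
The cells are disjoint, so $\operatorname{KL}(\mathbb E\rho_a\|\nu)=J-\ln m$. Since $\ln g_m\le\mathbb E\ln g_a$,
$$\max(\ln G,0)\le\mathbb E\operatorname{tr}(H_a\Sigma_a)-(J-\ln m)+\ell .\tag{7}$$
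In particular $J\le2\Lambda+\ell$.

Set $\Gamma_a=(1-1/M)\Sigma_a+\Gamma/M$ and $\Omega=\mathbb E\Gamma_a$. Applying Lemma 11(b) to each $\rho_a$ and to their average gives
$$\mathbb E\Delta(\Gamma_a)\le J+\ell\le3\Lambda,\qquad\Delta(\Omega)\le J-\ln m+\ell .\tag{8}$$
Combine these two lower bounds on $J$ with weights $\gamma$ and $1-\gamma$, and substitute in (7). We have $\operatorname{tr}(H_a\Sigma_a)\le\operatorname{tr}(H_a\Gamma_a)+\mathcal E$, and the trace terms in $\mathbb E\Delta(\Gamma_a)-\Delta(\Omega)$ cancel. Hence
$$\ln G\le\mathbb E\operatorname{tr}(H_a\Gamma_a)-\Delta(\Omega)+\frac\gamma2\big(\mathbb E\ln\det\Gamma_a-\ln\det\Omega\big)+\gamma\ln m+O(\mathcal E).\tag{9}$$

*Step 2: isolating the large eigenvalues.* Write $\Gamma_a=R_a+K_a$, where $\Gamma^{-1/2}R_a\Gamma^{-1/2}$ is obtained from $\Gamma^{-1/2}\Gamma_a\Gamma^{-1/2}$ by replacing each eigenvalue $w$ with $\min(w,M)$. Then
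$$0\prec R_a\preceq M\Gamma,\qquad K_a\succeq0,\qquad\Delta(R_a)\le\Delta(\Gamma_a).$$
Put $R=\mathbb ER_a$, $K=\mathbb EK_a$ and $T=\Omega^{-1/2}K\Omega^{-1/2}$. Since $\Omega=R+K$, we have $0\preceq T\prec I$.

Taking $\Sigma=\Gamma$ in (6) gives $\operatorname{tr}(H_aR_a)\le M\ell$. For $w>M$ we have $\ln(w/M)\le(w-M)/M$, so (5) gives
$$\ln\det\Gamma_a\le\ln\det R_a+4\Delta(\Gamma_a)/M .$$
By concavity, $\mathbb E\ln\det R_a\le\ln\det R=\ln\det\Omega+\ln\det(I-T)$. Together with (8), these bounds turn (9) into
$$\ln G\le\mathbb E\operatorname{tr}(H_aK_a)-\Delta(\Omega)+\frac\gamma2\ln\det(I-T)+\gamma\ln m+O(\mathcal E).\tag{10}$$

We bound the first term in two parts. With $\Theta=\Omega^{1/2}\theta(T)\Omega^{-1/2}$, put
$$K_a'=\frac{\Theta K_a\Theta^T}{\theta_*},\qquad K_a''=\frac{(I-\Theta)K_a(I-\Theta)^T}{1-\theta_*}.$$
The inequality $(u+v)(u+v)^T\preceq uu^T/\theta_*+vv^T/(1-\theta_*)$ shows that $K_a\preceq K_a'+K_a''$. With $Y_0=\zeta I+\gamma\tau(T)$, the averages satisfy
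$$\mathbb EK_a'=\Omega^{1/2}\alpha(T)\Omega^{1/2}\preceq K,\qquad\mathbb EK_a''\preceq\Omega^{1/2}Y_0\Omega^{1/2}.\tag{11}$$

*Step 3: the first part.* Let $k=\operatorname{tr}K$, $s=M^{-2}$ and $\Sigma_0=(1-s)\Gamma+sR$. Since $R\preceq M\Gamma$, the last two bounds in (5), convexity and (8) give
$$\Delta(\Sigma_0)\le2Ms^2\Delta(R)\le6Ms^2\Lambda .$$
For a unit vector $x$, the matrix $\Sigma=\Sigma_0+sk\,xx^T$ lies in $\mathcal P$. Its determinant is at least that of $\Sigma_0$, so $\Delta(\Sigma)\le\Delta(\Sigma_0)+\frac12sk\,x^T\Gamma^{-1}x$. Insert this in (6), discard $\operatorname{tr}(H_a\Sigma_0)\ge0$, and divide by $s$. The result is
$$k\big(H_a-\tfrac12\Gamma^{-1}\big)\preceq7\mathcal E\,I .$$
By (11), $\mathbb E\operatorname{tr}K_a'\le k$. Therefore, including in the trivial case $k=0$,
$$\begin{aligned}\mathbb E\operatorname{tr}(H_aK_a')&\le\tfrac12\operatorname{tr}\big(\Gamma^{-1}\Omega^{1/2}\alpha(T)\Omega^{1/2}\big)+7\mathcal E\\&\le\Delta(\Omega)-\tfrac12\ln\det(I-\alpha(T))+7\mathcal E .\end{aligned}\tag{12}$$
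The second inequality is a rearrangement of $\Delta\big(\Omega^{1/2}(I-\alpha(T))\Omega^{1/2}\big)\ge0$.

*Step 4: the second part.* The symmetric matrices $\Omega^{1/2}Y_0\Omega^{1/2}$ and $Y_0^{1/2}\Omega Y_0^{1/2}$ have the same eigenvalues. Choose an orthogonal $W$ with
$$\Omega^{1/2}Y_0\Omega^{1/2}=WY_0^{1/2}\Omega Y_0^{1/2}W^T .$$
Put $N=W\tau(T)W^T$ and $Y=\zeta I+\gamma N=WY_0W^T$. By (11),
$$\mathbb E\operatorname{tr}(Y^{-1}K_a'')\le\operatorname{tr}\Omega=1 .$$
Define the nonnegative number
$$U=\Lambda-\ln m-\tfrac12\ln\det(I-\tau(T))+\ln M .$$
By Lemma 12, at most $m/M$ indices have $\|H_a^{1/2}NH_a^{1/2}\|>U$. For these we use $\operatorname{tr}(H_aK_a)\le\Lambda$. Every other index has $\|H_a^{1/2}YH_a^{1/2}\|\le\zeta\Lambda+\gamma U$, which means that $H_a\preceq(\zeta\Lambda+\gamma U)Y^{-1}$. Hence
$$\mathbb E\operatorname{tr}(H_aK_a)\le\mathcal E+\mathbb E\operatorname{tr}(H_aK_a')+\zeta\Lambda+\gamma U .\tag{13}$$

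*Step 5: conclusion.* Substitute (12) and (13) in (10). The terms $\Delta(\Omega)$ and $\gamma\ln m$ cancel, leaving
$$\ln G\le(\zeta+\gamma)\Lambda+\tfrac12\operatorname{tr}F(T)+O(\mathcal E).$$
Here $\zeta+\gamma=\xi$, and $\operatorname{tr}F(T)\le0$ by Lemma 13. ■

We can now collect the rates announced in the Introduction.

**Corollary 15** *For separable classes with $C\to\infty$, $\eta\to0$ and $\ln(1/\eta)=o(\ln C)$,*
$$\operatorname{acc}(\mathcal M_{SH})=C^{-1+o(1)},\qquad\operatorname{acc}(\mathcal B_{SH})=C^{-1/e+o(1)},$$
*and both $\operatorname{acc}(\mathcal B_{rot})$ and $\operatorname{acc}(\mathcal B)$ are $C^{-1+e^{-1/e}+o(1)}$. The upper bounds require neither separability nor $\eta\to0$.*

**Proof** The first rate follows from Theorem 5, since identical classes attain accuracy $1/C$. The second is Theorem 8. The last two follow from Theorems 9 and 14, because $\Lambda\sim\ln C$ and $\ell=o(\Lambda)$. ■

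## 5. Approximate Fits

The exponents survive large multiplicative errors in the fit.

**Proposition 16** *Corollary 15 remains true if the mapped densities $\tilde f_a$ need only satisfy $f_a/D\le\tilde f_a\le Df_a$ for some tuple $(f_a)$ in the model, where $1\le D=C^{o(1)}$.*

**Proof** We have $\tilde f_a\ge\frac\eta C\sum_b\tilde f_b$ almost everywhere, so the $f_a$ satisfy (1) with $\eta/D^2$ in place of $\eta$. The gain of the $\tilde f_a$ is at most $D$ times that of the $f_a$. The upper bounds therefore keep their exponents, and the constructions remain admissible. ■

An additive tolerance can behave differently. For separable classes, one may send the $P_a^\circ$ to highly concentrated vMFs with distinct means. Each observed class is then within total variation distance $\eta$ of the model, and the accuracy is arbitrarily close to the Bayes accuracy. Such a model assigns almost no probability to the mislabelled points. The loss that we have computed is the cost of making the model describe those points too.

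## 6. Conclusions

Under uniform label noise, no finite-dimensional kernel can make the spherical-homoscedastic vMF or Bingham model exact while retaining the Bayes accuracy of two separable classes. We have found the least error that remains. For many classes and slowly vanishing noise, the best accuracy decays polynomially in $C$ even though the Bayes accuracy tends to one. The exponent is $1$ for equal-concentration vMFs, $1/e$ for Binghams related by planar rotations, and $1-e^{-1/e}$ for rotated or arbitrary Binghams.

These results cover the models behind both kernel classifiers of Hamsici and Martinez (2007). They are statements about populations, and the optimal maps are measurable constructions that use the true distributions. We have not determined the exponents for Kent or Fisher-Bingham classes.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $C$, $p$ | number of classes, feature dimension |
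| $\eta$ | probability that a label is redrawn |
| $L$, $\Lambda$ | $\ln(1/\eta)$ and $\ln C+2L$ |
| $\sigma$ | uniform probability measure on the sphere |
| $G$ | gain, equal to $C$ times the accuracy |
| $Z_q(\kappa)$ | Watson normalizing constant on $S^{q-1}$ |
| $\nu_\Gamma$ | $N(0,\Gamma)$ conditioned on the unit sphere |
| $\Delta_\Gamma(\Sigma)$ | KL divergence of $N(0,\Sigma)$ from $N(0,\Gamma)$ |
| $\gamma$, $\xi$ | $1/e$ and $e^{-1/e}$ |
| $\lVert\cdot\rVert$, $\preceq$ | Euclidean or operator norm, semidefinite order |
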